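\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ULip}{\mathcal{U}_{\mathrm{Lip}}}
\newcommand{\cone}{\mathcal{K}}
\newcommand{\MR}{\mathfrak{R}_T}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hD}{\widehat{\Delta}}

\title{How Shallow Can Exploration Be in Neural Dueling Bandits?\\
A Sharp Threshold for the Last Layer}
\author{Claude}
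\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural dueling bandits with shallow exploration measure uncertainty in the last layer only. Oh, Park and Paik give this layer $D=d$ outputs, where $d$ is the context dimension. We determine how many outputs are needed when the representation may be retrained in any way and the contexts may adapt to the deployed network. On their context space, sublinear regret for Lipschitz utilities is possible if and only if $D\ge d$. With $d-1$ outputs the regret is $\Omega(T/d)$ on one fixed $(d+2)$-dimensional class of ReLU utilities, whatever the learner's width, depth, initialization, loss and variance weights. Above the threshold a price remains. For utilities with $N$ linear pieces and every fixed odd $D>d$, the optimal regret is $\widetilde\Theta(\min\{T,N^{2/(D-d+1)}\sqrt T\})$, and for $D=d$ it is $\Omega(\min\{T,N\sqrt T\})$. The results cover all six of their arm selection rules. Four rules fail already with two arms, and the other two with $T$ arms. The obstruction comes from the van Kampen--Flores theorem and is specific to duels: with numerical rewards, one output suffices.
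\end{abstract}

\section{INTRODUCTION}

In a contextual dueling bandit \citep{dudik,saha}, a learner is shown $K$ arms, picks two, and is told which one won a noisy comparison. When the latent utility is nonlinear, it is natural to fit it with a neural network. \citet{verma} do so and explore with a Gram matrix indexed by all network parameters. \citet{oh} replace it with a $d\times d$ matrix of last-layer feature differences, following the shallow exploration idea of \citet{xu}. Their framework, NVLDB, offers six arm selection rules and is much faster.

We ask how far this reduction can be taken. Let $D$ be the number of last-layer features, so that the Gram matrix is $D\times D$. One might expect a very small $D$ to suffice, because the hidden layers are retrained and can store whatever the learner knows. For numerical rewards this is correct. If the only feature of an arm is the index of a full-dimensional Upper Confidence Bound (UCB) algorithm, shifted to be positive, then last-layer UCB reproduces that algorithm with $D=1$.

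Duels are different, because uncertainty belongs to pairs of arms. A shallow learner stops comparing two contexts when the difference of their features enters a convex cone in $\R^D$. To have low regret, it must put into this cone the pairs whose order is known, and keep out those whose order is open. We show that a ReLU utility can fold the context space onto a simplicial complex for which \textbf{no feature map and no convex cone in $\R^{d-1}$ can do both}. The argument makes no reference to training, so no increase in width can overcome it.

\begin{table}[t]
\centering\small
\caption{Regret and the size of the Gram matrix. The first two rows rest on neural tangent kernel (NTK) assumptions, and $\widetilde d$ is an effective dimension. The other rows concern the best shallow learner against adaptive contexts. In the last two rows $d$ and $D$ are fixed and the rates are capped at $T$.}
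\label{tab}
\vspace{4pt}
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Size} & \textbf{Utilities} & \textbf{Regret}\\
\midrule
\citet{verma} & all parameters & NTK & $\tO(\widetilde d\sqrt T)$\\
\citet{oh} & $D=d$ & NTK, bounded residual & $\tO(d\sqrt T)$\\
\midrule
Theorem~\ref{thm:linear} & $D<d$ & one fixed ReLU class & $\Omega(T/d)$\\
Theorem~\ref{thm:lip} & $D=d$ & all $1$-Lipschitz & $o(T)$\\
Theorems~\ref{thm:price}, \ref{thm:upper} & $D=d$ & $N$ pieces & $\Omega(N\sqrt T)$, $\tO(N^2\sqrt T)$\\
Theorems~\ref{thm:price}, \ref{thm:upper} & odd $D>d$ & $N$ pieces & $\widetilde\Theta(N^{2/(D-d+1)}\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the rates. We make four contributions.
\begin{enumerate}
\item We prove that the last layer of NVLDB cannot lose a single output: every learner with $D<d$ has linear regret. For four of the six rules, this remains true of any neural learner even when duels reveal exact utility differences.
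\item We prove that $D=d$ suffices for sublinear regret over all Lipschitz utilities, so the threshold is exact.
\item We determine the optimal regret for every odd $D>d$, up to logarithmic factors. For even $D$ our upper and lower exponents differ.
\item We show that with $D=d$, utility networks of width $\mathcal O(\sqrt T)$ already force linear regret, although five more outputs would give $\tO(d\sqrt T)$ on the same instances.
\end{enumerate}
The lower bounds fix the learner's initialization and let the contexts depend on the resulting network. Remark~\ref{rem:scope} shows that some such condition is necessary.

\section{RELATED RESULTS}

\paragraph{Contextual Dueling Bandits.}
For linear utilities the optimal regret is $\widetilde\Theta(d\sqrt T)$ \citep{saha,bengs,li}, and \citet{di} give a variance-aware bound. \citet{zhang} and \citet{benyahmed} treat general utility classes. The latter use the optimistic symmetric rule below, with the width of a confidence set as the bonus. In those general results the bonus need not be a norm of small dimension. We study the cost of requiring it to be one.

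\paragraph{Shallow Exploration.}
Last-layer exploration was studied empirically by \citet{riquelme} and analyzed by \citet{xu}, \citet{bui} and \citet{oh}. \citet{deb} show that some NTK regret bounds can be linear in $T$. \citet{tirinzoni} bound from below the statistical cost of choosing a representation. We know of no earlier lower bound on the last-layer dimension that allows arbitrary retraining.

\paragraph{Topological Obstructions.}
The closest mathematical precursor is \citet{mat90}. He showed that embedding $N$ Euclidean points in $\R^h$ can require distortion $N^{1/\lceil h/2\rceil}$, using a dense subset of the van Kampen--Flores complex, and that a random projection achieves $\tO(N^{2/h})$. We borrow both ideas and inherit the parity gap. His theorem does not apply directly, since a learner only has to represent an order and need not preserve distances. Orders given by round cones were studied by \citet{meyer}. \citet{hatami} use the Borsuk--Ulam theorem to bound the dimension of sign representations that need not be continuous. The fragility of linear sketches under adaptive inputs \citep{hardt} is related in spirit, but our feature maps are nonlinear and change every round.

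\section{PROBLEM SETTING}

\paragraph{Contextual Dueling Bandits.}
In round $t\in[T]$ the environment presents contexts $x_{t,1},\dots,x_{t,K}\in\X$, where $K\ge2$. They may repeat and may depend on the history. The learner selects arms $i_t,j_t\in[K]$, possibly equal, and observes a Bernoulli variable $o_t$ with mean $g(u(x_{t,i_t})-u(x_{t,j_t}))$. The link $g$ is known and the utility $u:\X\to[-1,1]$ is not. We take the context space from Assumption~1 of \citet{oh}.

\begin{assumption}\label{ass}
The dimension $d=2n\ge4$ is even, and
\[
\X=\{x\in\R^d:\ \|x\|=1,\ [x]_j=[x]_{j+n}\text{ for all }j\le n\}.
\]
The link $g:\R\to[0,1]$ satisfies $0<\beta_g\le\dot g\le\alpha_g$ on $[-2,2]$.
\end{assumption}

We identify $\X$ with the unit sphere of $\R^n$ by a linear isometry. Unmarked norms are Euclidean, or operator norms for matrices.

\paragraph{Utility Function.}
A map $\Phi:\X\to\R^p$ has \emph{$N$ pieces} if there are matrices $M_1,\dots,M_N$ with $\Phi(x)\in\{M_1x,\dots,M_Nx\}$ for every $x$. Every ReLU network without biases has finitely many pieces. If $\|\Phi\|\le1$ on $\X$, we put
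\[
\U_\Phi=\{w^\top\Phi:\ \|w\|\le1\}.
\]
The learner may know $\Phi$, which only strengthens a lower bound. To model an unknown representation we use the class $\ULip$ of all $1$-Lipschitz functions $\X\to[-1,1]$.

\subsection{Objective}
The learner seeks to minimize the expectation of the cumulative average regret
\[
R_T^a=\sum_{t=1}^T r_t^a,\qquad r_t^a=\max_{i}u(x_{t,i})-\frac{u(x_{t,i_t})+u(x_{t,j_t})}{2}.
\]

\section{METHOD}

\subsection{Shallow Learners}

\begin{definition}
A \emph{shallow learner with $D$ outputs} computes, as deterministic functions of the history before round $t$, a map $\phi_t:\X\to\R^D$, a vector $\theta_t\in\R^D$, a positive definite matrix $V_t$ and a number $a_t>0$. It then applies a fixed rule from Section~\ref{sec:rules} to the estimates and bonuses
\[
\hu_i=\theta_t^\top\phi_t(x_{t,i}),\qquad b_{ij}=a_t\|\phi_t(x_{t,i})-\phi_t(x_{t,j})\|_{V_t^{-1}}.
\]
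\end{definition}

Once its initial weights are drawn, NVLDB is a shallow learner with $D=d$. So is any variant with a different width, depth, loss, optimizer, update schedule or variance weighting, once its training seeds are fixed. We do not even require $\phi_t$ to be continuous. For a given rule and a given $K$, define
\[
\MR(\U,D)=\inf_{\text{learners with $D$ outputs}}\ \ \sup_{u\in\U,\ \text{environments}}\E R_T^a .
\]

\subsection{Arm Selection Methods}\label{sec:rules}
We restate the six rules of \citet{oh}. In the UCB versions $\eta_{ij}=1$. In the Thompson Sampling (TS) versions the $\eta_{ij}$ are independent standard normal variables, drawn after the contexts are fixed.

\paragraph{Asymmetric (ASYM).} The arm $i_t$ maximizes $\hu_i$, and $j_t$ maximizes $\hu_j+\eta_{i_tj}b_{i_tj}$.

\paragraph{Optimistic Symmetric (OSYM).} The pair $(i_t,j_t)$ maximizes $\hu_i+\hu_j+\eta_{ij}b_{ij}$.

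\paragraph{Candidate-based Symmetric (CSYM).} Let $\mathcal C_t=\{i:\hu_j-\hu_i\le b_{ij}\text{ for all }j\}$. The pair $(i_t,j_t)$ maximizes $b_{ij}^2\big(1+\eta_{ij}/(2\sqrt{\log(Kt^2)})\big)$ over $\mathcal C_t\times\mathcal C_t$.

\medskip
Ties are broken lexicographically or uniformly at random. To treat the rules together, we attach two numbers to each. For the three UCB rules and TS-CSYM, let $K_*=\infty$ and $\kappa=1$. For TS-ASYM and TS-OSYM, let $K_*=K$, and let $\kappa\ge0$ be the value that a standard normal variable exceeds with probability $1/K$ and $1/K^2$, respectively. The learner's \emph{confidence cone} is
\[
\cone_t=\{z\in\R^D:\ \theta_t^\top z>\kappa\,a_t\|z\|_{V_t^{-1}}\}.
\]
It is open, is closed under addition and positive scaling, and does not contain $0$. We call an ordered pair $(x,x')$ \emph{settled} in round $t$ if $\phi_t(x)-\phi_t(x')\in\cone_t$.

\subsection{Hard Instances}
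For an integer $k\ge n-1$, let
\[
Y=\Big\{y\in[0,1]^{2k+3}:\ \textstyle\sum_i y_i=1,\ \text{at most $k+1$ coordinates are nonzero}\Big\}.
\]
This is the van Kampen--Flores complex of dimension $k$. The next lemma places three approximate copies of $Y$ in the image of a ReLU network.

\begin{lemma}\label{lem:features}
Let $p=2k+4$ and $\nu=k-n+1$. Let $J\ge192\,p^{3/2}$ be an integer and $\delta=2p/J$. There is a three-layer ReLU network $\Phi:\X\to\R^p$, with $\|\Phi\|\le1$ and with width and number of pieces at most $4^{n+k+2}J^\nu$, and there is a finite set $Z\subset Y$, such that:
\begin{enumerate}
\item[(i)] every $y\in Y$ satisfies $\|y-v\|_1<\delta$ for some $v\in Z$;
\item[(ii)] for $v\in Z$ and $\ell\in\{0,1,2\}$ there is a context $x(v,\ell)$ with $\Phi(x(v,\ell))=\frac{s(v)}5(v,\ell)$, where $s(v)\in[1,2]$;
\item[(iii)] $|s(v)-s(v')|\le2\delta$ whenever $\|v-v'\|_1\le2\delta$.
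\end{enumerate}
If $\nu=0$, then $\Phi$ does not depend on $J$.
\end{lemma}

A \emph{near pair} is a pair $(x(v,\ell),x(v',\ell-1))$ with $\ell\in\{1,2\}$ and $\|v-v'\|_1\le2\delta$. A \emph{far pair} is a pair $(x(v,2),x(v',0))$ with $\|v-y\|_1<\delta$ and $\|v'-y'\|_1<\delta$ for some $y,y'\in Y$ with disjoint supports.

Our utilities add a small known multiple of $\ell$ to an unknown linear function of $v$. The order of a near pair is then known, so dueling it costs regret and teaches little. The order of a far pair is unknown. Algorithm~\ref{alg} exploits whichever of the two the learner handles wrongly. It never looks at $u$.

\begin{algorithm}[h]
\caption{The environment in round $t$}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the learner's $\phi_t$ and $\cone_t$ from the history.
\IF{some near pair is not settled}
\STATE Take the first such pair $(x,x')$. Present $\lceil K/2\rceil$ copies of $x'$, then $\lfloor K/2\rfloor$ copies of $x$.
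\ELSE
\STATE Take the first settled far pair $(x,x')$. Present one copy of $x'$, then $K-1$ copies of $x$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{REGRET ANALYSIS}

Assumption~\ref{ass} is in force throughout. Unless stated otherwise, each result holds for all six rules and all $K$ and $T$. Positive constants $c,C$ depend only on $\alpha_g$ and $\beta_g$, and $c_d,C_d$ may also depend on $d$.

The main step is to show that Algorithm~\ref{alg} always has a move.

\begin{lemma}\label{lem:key}
If $D\le2k+1$ and every near pair is settled, then some far pair is settled.
\end{lemma}

The proof has three steps. We first interpolate the features of the middle copy to get a continuous map $F:Y\to\R^D$. Convexity then places $F(y)$ below the nearby points of the top copy and above those of the bottom copy, in the order defined by the cone. Finally, the van Kampen--Flores theorem gives two distant points whose images lie on a line parallel to a ray of the cone, and transitivity settles a far pair. Figuratively, the learner is forced to draw a conclusion that its data do not support. The middle copy is what lets us avoid any regularity assumption on $\phi_t$.

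\begin{theorem}[Fewer than $d$ outputs]\label{thm:linear}
There is a three-layer ReLU network $\Phi:\X\to\R^{d+2}$, depending only on $d$, such that for every $D<d$,
\[
\MR(\U_\Phi,D)\ge\frac cd\min\{T,\sqrt{K_*T}\}.
\]
Moreover, $\MR(\ULip,D)\ge c_d\min\{T,\sqrt{K_*T}\}$.
\end{theorem}

For $D\ge d$ the complex has larger dimension than $\X$, and a network can only approximate it. Near pairs then leak some information, at a rate set by the number of pieces.

\begin{theorem}[At least $d$ outputs]\label{thm:price}
Let $D\ge d$, and let $N$ be an integer with
\[
A_-:=\big(N/4^{D+2}\big)^{1/\lceil(D-d+1)/2\rceil}\ \ge\ 200(D+4)^{3/2}.
\]
There is a three-layer ReLU network $\Phi:\X\to\R^p$, with $p\le D+4$ and with width and number of pieces at most $N$, such that
\[
\MR(\U_\Phi,D)\ge cD^{-3/2}\min\{T,\ A_-\sqrt T,\ \sqrt{K_*T}\}.
\]
\end{theorem}

The next two theorems show that these bounds describe the real limit of shallow exploration.

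\begin{theorem}[Piecewise linear utilities]\label{thm:upper}
Let $D\ge d$, and let $\Phi:\X\to\R^p$ have $N$ pieces and satisfy $\|\Phi\|\le1$. Put
\[
\omega=10\sqrt{1+\frac{\log(2N)}{D-1}},\qquad A_+=\big(2(4d)^d\omega^{D-1}N^2\big)^{1/(D-d+1)}.
\]
Then $\MR(\U_\Phi,D)\le CA_+\,p\sqrt T\log^{3/2}(KT)$. If $D>p$, the same holds with $1$ in place of $A_+$.
\end{theorem}

\begin{theorem}[Lipschitz utilities]\label{thm:lip}
If $D\ge d$, then $\MR(\ULip,D)\le C_d\,T^{1-1/(2d^3)}\log^{3/2}(KT)$.
\end{theorem}

Since $R_T^a\le2T$, the four theorems give the following at once.

\begin{corollary}[Threshold and rate]
Fix $d$ and $D$, and suppose that $K_*\ge T$ and $K\le T^{\mathcal O(1)}$.
\begin{enumerate}
\item[(i)] $\MR(\ULip,D)=o(T)$ if and only if $D\ge d$.
\item[(ii)] Let $D>d$ be odd and $N$ large. The supremum of $\MR(\U_\Phi,D)$ over maps $\Phi$ with $N$ pieces and $p\le D+4$ is $\widetilde\Theta\big(\min\{T,N^{2/(D-d+1)}\sqrt T\}\big)$.
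\end{enumerate}
\end{corollary}

Variance-awareness does not move the threshold, even if an oracle supplies the variances.

\begin{corollary}[Exact feedback]\label{cor:exact}
Let $D<d$ and $K_*=\infty$, and suppose that every $\phi_t$ is continuous. Then the lower bound $cT/d$ of Theorem~\ref{thm:linear} holds even if each round also reveals $u(x_{t,i_t})-u(x_{t,j_t})$.
\end{corollary}

Consider what this means for the architecture of \citet{oh}, taking $K_*\ge T$. Their choice $D=d$ is the smallest that can work. It relies on the duplicated coordinates in Assumption~\ref{ass}: on the full unit sphere of $\R^d$, the threshold is $2d$. It also does not give $\sqrt T$ regret uniformly over utility networks, since Theorem~\ref{thm:price} gives linear regret at width $N\approx4^{d+2}\sqrt T$. For fixed $d$ and $N=T^{\Theta(1)}$, regret $\tO(\sqrt T)$ requires $D=\Omega(\log T/\log\log T)$. Conversely, $A_+$ is bounded by an absolute constant once $D\ge1+2d\log(4d)+\log(2N)$.

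There is no formal conflict with their theorems. Their rate assumes that the NTK norm of the prediction residuals is $\mathcal O(1)$ and that the NTK matrix of the contexts is nonsingular. We make neither assumption, and we do not use their results.

\begin{remark}[Scope]\label{rem:scope}
The lower bounds need the environment to be able to predict the deployed network. Suppose instead that the learner redraws a hidden Gaussian projection in every round. With $D=\mathcal O(\log(KT))$, the lemma of \citet{jl} preserves the $K^2$ relevant differences up to a constant factor with probability $1-1/T$, and the proof of Theorem~\ref{thm:upper} gives regret $\tO(p\sqrt T)$. Also, the learners in our upper bounds keep full-dimensional statistics in order to build $\phi_t$. They show that the lower bounds are sharp, and we claim no computational saving for them.
\end{remark}

\section{CONCLUSION}
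In dueling bandits, a deep representation cannot make up for a last layer that is too narrow. Against adaptive contexts, the $d\times d$ Gram matrix of NVLDB has exactly the smallest size that permits learning. Larger last layers of fixed size still pay a power of the number of linear pieces of the utility. For even $D$ we locate the exponent only between $2/(D-d+2)$ and $2/(D-d+1)$. We also leave open whether gradient training can attain our upper bounds.

\newpage
\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{ORGANIZATION OF THE SUPPLEMENTARY MATERIAL}
Appendix~\ref{app:pre} states the known results that we use. Appendix~\ref{app:key} proves Lemmas~\ref{lem:features} and~\ref{lem:key}. Appendix~\ref{app:lower} proves the lower bounds, and Appendix~\ref{app:upper} proves the upper bounds.

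\section{PRELIMINARIES}\label{app:pre}

\begin{lemma}[{van Kampen--Flores; \citealp[Theorem~5.1.1]{mat03}}]\label{lem:vkf}
For every continuous $f:Y\to\R^{2k}$ there are $y,y'\in Y$ with disjoint supports and $f(y)=f(y')$.
\end{lemma}

\begin{lemma}\label{lem:pz}
If $\xi$ is a uniform sign vector and $h\ne0$, then $\Prob(\xi^\top h\ge\|h\|/2)\ge3/32$.
\end{lemma}
This follows from symmetry and the Paley--Zygmund inequality for $(\xi^\top h)^2$, since $\E(\xi^\top h)^4\le3\|h\|^4$.

\begin{lemma}\label{lem:gauss}
Let $G$ be an $h\times m$ standard Gaussian matrix, $z$ a unit vector and $t>0$. Then
\[
\Prob(\|G\|>\sqrt h+\sqrt m+t)\le e^{-t^2/2},\qquad \Prob(\|Gz\|\le t)\le\big(t\sqrt{e/h}\big)^h .
\]
\end{lemma}
The first bound is in \citet{ds}. The second multiplies the maximum density $(2\pi)^{-h/2}$ by the volume of a ball.

\begin{lemma}[{\citealp[Theorem~1 and Lemmas~10--11]{abbasi}}]\label{lem:sn}
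Let $z_t\in\R^p$ be predictable with $\|z_t\|\le2$, and let $\epsilon_t$ be conditionally centered Bernoulli variables. Put $\Lambda_t=4I+\sum_{s<t}z_sz_s^\top$. Then $\sum_{t\le T}\|z_t\|^2_{\Lambda_t^{-1}}\le2p\log(1+T)$. With probability at least $1-1/T$, also $\|\sum_{s<t}\epsilon_sz_s\|^2_{\Lambda_t^{-1}}\le p\log(1+T)$ for all $t\le T$.
\end{lemma}

\section{PROOFS OF THE GEOMETRIC LEMMAS}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:features}]
\textbf{Slices of the complex.}
Let $\Sigma\subset\R^n$ be the probability simplex. Take a set of $k+1=n+\nu$ coordinates of $\R^{2k+3}$, and a vector $b\in\{0,\frac1J,\dots,\frac{J-1}J\}^\nu$ with $\|b\|_1\le1$. They define a linear map $B:\R^n\to\R^{2k+3}$, which writes
\[
\big((1-\|b\|_1)\mu,\ (\textstyle\sum_i\mu_i)\,b\big)
\]
into the chosen coordinates and $0$ elsewhere. Then $B\Sigma\subset Y$. There are at most $\binom{2k+3}{k+1}J^\nu\le4^{k+1}J^\nu$ such maps.

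Given $y\in Y$, choose $k+1$ coordinates containing its support. Round the last $\nu$ of them down to the grid and add the lost mass to the first. This gives a point of some $B\Sigma$ at $\ell_1$-distance at most $2\nu/J<\delta$ from $y$. By compactness of $Y$, a finite set $Z\subset\bigcup_BB\Sigma$ satisfies (i).

\textbf{The network.}
Assign a different unit vector $c_\iota\in\R^n$ to each index $\iota=(B,\ell)$ with $\ell\in\{0,1,2\}$. Let $f_{\iota,1},\dots,f_{\iota,n}$ be the vertices of a regular simplex on the unit sphere of $c_\iota^\perp$. For a small angle $\varrho>0$, the unit vectors $q_{\iota,i}=c_\iota\cos\varrho+f_{\iota,i}\sin\varrho$ form a basis of $\R^n$. Any two of them have inner product $1-\tau$, where $\tau=\frac n{n-1}\sin^2\varrho$.

Let $\alpha_{\iota,i}(x)$ be the coordinates of $x$ in this basis, and let superscripts $\pm$ denote positive and negative parts. With $e_i$ the standard basis of $\R^n$, define
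\[
z_{\iota,i}(x)=\Big(\alpha_{\iota,i}^+(x)-3\sum_l\alpha_{\iota,l}^-(x)\Big)^+,\qquad
\Phi(x)=\frac15\sum_{\iota=(B,\ell)}\sum_{i=1}^n z_{\iota,i}(x)\,(Be_i,\ell).
\]
The output is nonnegative, so this is a three-layer ReLU network without biases.

Call $\iota$ \emph{active} at $x\in\X$ if some $z_{\iota,i}(x)$ is positive. In that case the sums $S^\pm=\sum_i\alpha^\pm_{\iota,i}(x)$ satisfy $S^-<S^+/3$, and hence
\[
1\ge c_\iota^\top x=(S^+-S^-)\cos\varrho\ge\tfrac23S^+\cos\varrho>0 .
\]
If $\cos\varrho\ge3/4$, it follows that $S^+\le2$, and the component of $x$ orthogonal to $c_\iota$ has norm at most $3\sin\varrho$. So for small $\varrho$, at most one index is active at any $x$.

Consequently $\|\Phi\|\le2\sqrt5/5<1$. The linear piece used at $x$ is determined by the active index, the signs of its $\alpha_{\iota,i}$, and the set of its positive $z_{\iota,i}$. The number of pieces is therefore at most $1+4^n\cdot3\cdot4^{k+1}J^\nu\le4^{n+k+2}J^\nu$. The width obeys the same bound, because each index uses at most $2n\le4^n$ units per hidden layer.

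\textbf{The contexts.}
Decrease $\varrho$ so that $\tau\le1/4$, and also $\tau\le\delta$ if $\nu\ge1$. For each $v\in Z$ fix a representation $v=B\mu$ with $\mu\in\Sigma$, and set
\begin{equation}\label{eq:ctx}
x(v,\ell)=s(v)\sum_i\mu_i\,q_{(B,\ell),i},\qquad s(v)=(1-\tau+\tau\|\mu\|^2)^{-1/2}\in[1,1+\tau].
\end{equation}
This is a unit vector at which $(B,\ell)$ is active, with $z_{(B,\ell),i}=s(v)\mu_i$. This proves (ii).

If $\nu\ge1$, then (iii) follows from $\tau\le\delta$. If $\nu=0$, then $\|\mu\|=\|v\|$, and the derivative of $s$ with respect to $\|v\|^2$ is at most $1/5$ in absolute value. Hence $|s(v)-s(v')|\le\|v-v'\|_1$, which gives (iii). In this case neither the maps $B$ nor $\varrho$ depend on $J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $\cone=\cone_t$ and $\varphi_\ell(v)=\phi_t(x(v,\ell))$. By Lemma~\ref{lem:features}(i), the functions
\[
\chi_v(y)=\frac{(\delta-\|y-v\|_1)^+}{\sum_{w\in Z}(\delta-\|y-w\|_1)^+},\qquad v\in Z,
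\]
are continuous on $Y$ and sum to one. Put $F(y)=\sum_v\chi_v(y)\varphi_1(v)$.

Suppose $\|v-y\|_1<\delta$. Every $w$ with $\chi_w(y)>0$ satisfies $\|v-w\|_1\le2\delta$. Since near pairs are settled, both $\varphi_2(v)-\varphi_1(w)$ and $\varphi_1(w)-\varphi_0(v)$ lie in $\cone$. Averaging over $w$ gives
\begin{equation}\label{eq:between}
\varphi_2(v)-F(y)\in\cone,\qquad F(y)-\varphi_0(v)\in\cone .
\end{equation}
In particular $\cone$ contains some vector $e\neq0$.

Project $F$ orthogonally onto $e^\perp$, which has dimension $D-1\le2k$. Lemma~\ref{lem:vkf} gives $y,y'$ with disjoint supports and $F(y)-F(y')=\lambda e$. After exchanging them if necessary, $\lambda\ge0$. Choose $v,v'\in Z$ at $\ell_1$-distance less than $\delta$ from $y$ and $y'$, respectively. By \eqref{eq:between},
\[
\varphi_2(v)-\varphi_0(v')=\big(\varphi_2(v)-F(y)\big)+\lambda e+\big(F(y')-\varphi_0(v')\big)\in\cone .
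\]
So the far pair $(x(v,2),x(v',0))$ is settled.
\end{proof}

\section{THEORETICAL ANALYSIS OF THE LOWER BOUNDS}\label{app:lower}

\subsection{Arm Selection Strategies}

\begin{lemma}\label{lem:rules}
Let Algorithm~\ref{alg} present the pair $(x,x')$. Given the history, the probability that the learner selects at least one copy of $x'$ is
\begin{enumerate}
\item[(a)] at least $1/3$ if the pair is near;
\item[(b)] at most $\min\{1/2,\,2/K_*\}$ if the pair is far.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=\phi_t(x)-\phi_t(x')$, $\mu=\theta_t^\top z$ and $b=a_t\|z\|_{V_t^{-1}}$. Call a pair of arms \emph{mixed} if it contains one copy of each context. Under ASYM and OSYM, subtract from all scores the score of two copies of $x$. A mixed pair then scores $\eta_{ij}b-\mu$. Under OSYM, two copies of $x'$ score $-2\mu$.

(a) Here $\mu\le\kappa b$. If $z=0$, all scores are tied, and either tie-breaking rule selects a copy of $x'$ with probability at least $1/2$. So assume $b>0$. Under ASYM with $\mu\le0$, the first arm is a copy of $x'$ with probability at least $1/2$. For ASYM we may therefore also assume $\mu>0$, so that the first arm is a copy of $x$.
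\begin{itemize}
\item Under UCB-ASYM and UCB-OSYM, all mixed pairs have the same nonnegative score. They are at least as numerous as the available pairs of copies of $x$, and one of them precedes all of those lexicographically. The probability is at least $1/2$.
\item Under TS-ASYM there are at least $K/2$ available mixed pairs, and each independently has positive score with probability at least $1/K$. Under TS-OSYM the corresponding numbers are $2\lceil K/2\rceil\lfloor K/2\rfloor\ge4K^2/9$ and $1/K^2$. The probability is at least $1-e^{-4/9}>1/3$.
\item Under CSYM the copies of $x'$ are candidates. If the copies of $x$ are not, we are done. Otherwise unmixed pairs score $0$, and a given mixed pair has positive score with probability at least $1/2$.
\end{itemize}

(b) Here $\mu>\kappa b\ge0$. Under CSYM, $x'$ is not a candidate. Under the other rules, $x'$ can be selected only through a mixed pair with nonnegative score. For UCB there is none. For TS-ASYM this has probability at most $1/K$, and for TS-OSYM at most $2(K-1)/K^2$.
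\end{proof}

\subsection{Cumulative Average Regret}

Take $\Phi$ from Lemma~\ref{lem:features} and put $\gamma=1/(6\sqrt p)$, so that $\delta\le\gamma/16$. For $0<\Delta\le1/(5\sqrt p)$ and $\xi\in\{-1,1\}^{2k+3}\cup\{0\}$, let $u_\xi=5\Delta\,(\xi,\gamma)^\top\Phi$. Then $u_\xi\in\U_\Phi$, and
\[
u_\xi(x(v,\ell))=\Delta\,s(v)\,(\xi^\top v+\gamma\ell).
\]
Let $\Prob_\xi$ be the law of the history under $u_\xi$ and Algorithm~\ref{alg}.

\begin{lemma}\label{lem:master}
There is $c_1>0$, depending only on $\alpha_g$ and $\beta_g$, with the following property. If $D\le2k+1$ and $\Delta^2T(\delta^2+1/K_*)\le c_1$, then for every shallow learner with $D$ outputs, some sign vector $\xi$ satisfies
\[
\E_\xi R_T^a\ge\frac{\Delta T}{1152\sqrt p}.
\]
\end{lemma}

\begin{proof}
Algorithm~\ref{alg} is well defined by Lemma~\ref{lem:key}. If it presents a pair $(x,x')$ built from $v$ and $v'$, put $h=s(v')v'-s(v)v$.

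\textbf{Near rounds.} By Lemma~\ref{lem:features}(ii) and (iii), $\|h\|_1\le6\delta$. So for every $\xi$,
\[
u_\xi(x)-u_\xi(x')=\Delta\big(\gamma s(v)+\gamma(\ell-1)(s(v)-s(v'))-\xi^\top h\big)\ge\Delta(\gamma-8\delta)\ge\Delta\gamma/2 .
\]
Selecting a copy of $x'$ costs at least half of this. By Lemma~\ref{lem:rules}(a), the conditional expected regret is at least $\Delta\gamma/12$.

\textbf{Far rounds.} The points $y,y'$ have disjoint supports, and each has squared norm at least $1/(k+1)\ge2/p$. Hence $\|h\|\ge2/\sqrt p-4\delta\ge10\gamma$. If $\xi^\top h\ge\|h\|/2$, then
\[
u_\xi(x')-u_\xi(x)=\Delta\big(\xi^\top h-2\gamma s(v)\big)\ge\Delta\gamma .
\]
By Lemma~\ref{lem:rules}(b), the conditional expected regret is then at least $\Delta\gamma/2$.

\textbf{Counting.} Let $N_\xi\in[0,T]$ count the near rounds together with the far rounds in which $\xi^\top h\ge\|h\|/2$. It is a function of the history, and we have shown that
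\begin{equation}\label{eq:count}
\E_\xi R_T^a\ge\frac{\Delta\gamma}{12}\,\E_\xi N_\xi .
\end{equation}
For each fixed history, Lemma~\ref{lem:pz} shows that the average of $N_\xi$ over sign vectors is at least $3T/32$.

\textbf{Information.} Under $\Prob_0$ and $\Prob_\xi$, only the conditional laws of the outcomes $o_t$ differ. All presented contexts have $|u_\xi|\le3\Delta\le1/2$, so the arguments of $g$ lie in $[-1,1]$. On that interval $\beta_g\le g\le1-\beta_g$, and therefore
\[
\mathrm{KL}\big(\mathrm{Ber}(g(a))\,\|\,\mathrm{Ber}(g(a'))\big)\le\frac{(g(a)-g(a'))^2}{g(a')(1-g(a'))}\le\frac{2\alpha_g^2}{\beta_g}(a-a')^2 .
\]
The two arguments are equal unless a mixed pair is selected, and then they differ by $\Delta|\xi^\top h|$. This is at most $6\Delta\delta$ in a near round. In a far round it is at most $4\Delta$, and a mixed pair has probability at most $2/K_*$. The chain rule gives
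\[
\mathrm{KL}(\Prob_0\,\|\,\Prob_\xi)\le\frac{2\alpha_g^2}{\beta_g}\,\Delta^2T\Big(36\delta^2+\frac{32}{K_*}\Big)\le\frac1{512}
\]
for a suitable $c_1$. By Pinsker's inequality, $\E_\xi N_\xi\ge\E_0N_\xi-T/32$. The average of $\E_\xi N_\xi$ over sign vectors is thus at least $T/16$, and \eqref{eq:count} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take $k=n-1$. Then $\nu=0$, $p=d+2$ and $D\le d-1=2k+1$. Since $\Phi$ does not depend on $J$, we may choose $J$ so large that $\delta^2\le1/T$. Lemma~\ref{lem:master} with $\Delta=c\min\{p^{-1/2},\sqrt{K_*/T}\}$ gives the first claim. The map $\Phi$ is $L_d$-Lipschitz for some $L_d\ge1$. Dividing $\Delta$ by $L_d$ puts every $u_\xi$ in $\ULip$ and gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Take $k=\lfloor D/2\rfloor$ and $J=\lfloor A_-\rfloor$. Then $D\le2k+1$, $p\le D+4$, $\nu=\lceil(D-d+1)/2\rceil$ and $J\ge192p^{3/2}$. The width and the number of pieces are at most $4^{n+k+2}J^\nu\le4^{D+2}A_-^\nu=N$. Apply Lemma~\ref{lem:master} with
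\[
\Delta=c\min\Big\{\frac1{\sqrt p},\ \frac{J}{p\sqrt T},\ \sqrt{K_*/T}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Take $k=n-1$ and $\Delta=1/(5\sqrt p)$. Formula \eqref{eq:ctx} defines a context $x_B(v,\ell)$ for every $B$ and every $v\in B\Sigma$. It is continuous in $v$, and $s(v)$ does not depend on $B$. Call $(x_B(v,\ell),x_{B'}(v,\ell-1))$ an \emph{exact pair} if $v\in B\Sigma\cap B'\Sigma$. Its utility difference is $\Delta\gamma s(v)$ for every $\xi$.

If some exact pair is not settled, the environment presents it in place of a near pair. Otherwise, all near pairs are settled for some sufficiently large $J$. Indeed, if this failed, a subsequence of unsettled near pairs would converge to an exact pair as $J\to\infty$. That pair would be unsettled, because $\phi_t$ is continuous and $\cone_t$ is open. Lemma~\ref{lem:key} therefore supplies a settled far pair, and the environment presents it.

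Since $K_*=\infty$, the learner never selects a mixed pair in a far round. So the law of the history, including the revealed differences, does not depend on $\xi$. The first three steps in the proof of Lemma~\ref{lem:master} now give regret at least $\frac{\Delta\gamma}{12}\cdot\frac{3T}{32}\ge cT/d$ for some $\xi$.
\end{proof}

\section{THEORETICAL ANALYSIS OF THE UPPER BOUNDS}\label{app:upper}

Our learners specify an estimate $\hu_t:\X\to[-1,1]$ and a map $\psi_t:\X\to\R^{D-1}$. For any $V_t$ and $a_t$, including those prescribed by NVLDB, they set
\[
\phi_t=a_t^{-1}V_t^{1/2}\,(\hu_t/T,\ \psi_t),\qquad\theta_t=a_tT\,V_t^{-1/2}e_1 .
\]
Then $\theta_t^\top\phi_t=\hu_t$, and
\begin{equation}\label{eq:bonus}
\|\psi_t(x_{t,i})-\psi_t(x_{t,j})\|\le b_{ij}\le\|\psi_t(x_{t,i})-\psi_t(x_{t,j})\|+2/T .
\end{equation}

\subsection{Arm Selection Strategies}
The next lemma collects the usual optimism arguments for these rules \citep{saha,bengs,di,verma,oh} in the form we need. Let $\Gamma=\sqrt{2\log(20K^2T)}$ and $u_i=u(x_{t,i})$.

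\begin{lemma}\label{lem:select}
Suppose that $|(\hu_i-\hu_j)-(u_i-u_j)|\le b_{ij}/2+\varepsilon$ for all $i,j$. Then, given the history and the contexts, each of the six rules satisfies
\[
\E r_t^a\le16\,\Gamma\,\E b_{i_tj_t}+2\varepsilon+1/T .
\]
\end{lemma}

\begin{proof}
Let $i^*$ be an optimal arm. The event $E=\{\max_{i,j}\eta_{ij}\le\Gamma\}$ fails with probability at most $1/(20T)$.

\textbf{ASYM and OSYM.} Let $i_0$ maximize $\hu_i$. Under ASYM we take $i_0=i_t$ and condition on it. Put $\hD_j=\hu_{i_0}-\hu_j\ge0$ and $H=\max_j(b_{i_0j}-\hD_j)\ge0$, with the maximum attained at $j_0$. The hypothesis gives
\[
u_{i^*}-u_{i_0}\le H+\varepsilon,\qquad u_{i_0}-u_j\le\hD_j+\tfrac12(H+\hD_j)+\varepsilon .
\]
Hence $r_t^a\le\frac32H+\frac34(\hD_{i_t}+\hD_{j_t})+2\varepsilon$.

The selected pair maximizes $\eta_{ij}b_{ij}-\hD_i-\hD_j$ over a set containing all pairs $(i_0,j)$. Comparison with $(i_0,i_0)$ shows that $\hD_{i_t}+\hD_{j_t}\le\Gamma b_{i_tj_t}$ on $E$. Comparison with $(i_0,j_0)$ shows that $H\le\Gamma b_{i_tj_t}$ on $E\cap\{\eta_{i_0j_0}\ge1\}$. This event has probability at least $0.15-0.05$, so $H\le10\Gamma\,\E b_{i_tj_t}$. Using $r_t^a\le2$ outside $E$ gives the claim.

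\textbf{CSYM.} Write $i\succ j$ if $\hu_i-\hu_j>b_{ij}$. By the triangle inequality this is a strict partial order, and $\mathcal C_t$ is its set of maximal elements. So some $i_1\in\mathcal C_t$ satisfies $i_1=i^*$ or $i_1\succ i^*$. In both cases $u_{i^*}-u_{i_1}\le\varepsilon$.

Let $\bar b$ be the largest bonus between candidates. Every $j\in\mathcal C_t$ has $u_{i_1}-u_j\le\frac32\bar b+\varepsilon$, so $r_t^a\le\frac32\bar b+2\varepsilon$. With probability at least $0.45$, the event $E$ holds and a fixed pair attaining $\bar b$ has $\eta_{ij}\ge0$. In that case $\bar b^2\le(1+\Gamma)b_{i_tj_t}^2\le\Gamma^2b_{i_tj_t}^2$. Hence $\bar b\le3\Gamma\,\E b_{i_tj_t}$.
\end{proof}

\subsection{Piecewise Linear Utilities}

The directions of feature differences form a set of dimension at most $d-2$. We need this with constants that do not depend on the pieces.

\begin{lemma}\label{lem:cover}
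Let $M,M'\in\R^{p\times n}$ and $0<\epsilon\le1$. The set of normalized nonzero vectors $Mx-M'x'$, with $x,x'\in\X$, can be covered by $(4d)^d\epsilon^{2-d}$ sets of diameter at most $\epsilon$.
\end{lemma}

\begin{proof}
Let $W$ be the image of the linear map $\mathcal L(x,x')=Mx-M'x'$ on $\R^d$. If $\mathcal L$ is injective, our vectors are zeros of the nondegenerate quadratic form $Q$ on $W$ given by $Q(\mathcal L(x,x'))=\|x\|^2-\|x'\|^2$. Choose orthonormal coordinates on $W$. In the injective case, choose them so that $Q(z)=\sum_i\lambda_iz_i^2$ with all $\lambda_i\ne0$.

The map $z\mapsto z/\|z\|$ is $1$-Lipschitz on $\{\|z\|_\infty=1\}$, so it suffices to cover the rescaled vectors on this surface. The surface is a union of at most $d2^d$ unit cubes of dimension $\dim W-1$. On each of them one coordinate equals $\pm1$ and the others have fixed signs. Cut each cube into cells of side $1/I$, where $I=\lceil\sqrt d/\epsilon\rceil$. Each cell has diameter at most $\epsilon$.

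If $\mathcal L$ is not injective, each cube has at most $I^{d-2}$ cells. If it is injective, then after reflecting coordinates, $Q$ is strictly increasing in each of the $d-1$ coordinates of the cube. The cells form at most $(d-1)I^{d-2}$ chains parallel to the main diagonal. Two nonconsecutive cells of a chain cannot both contain a zero of $Q$, so each chain contributes at most two cells. In both cases we use at most $2d^22^d(2\sqrt d/\epsilon)^{d-2}\le(4d)^d\epsilon^{2-d}$ cells.
\end{proof}

\begin{lemma}\label{lem:embed}
If $\Psi:\X\to\R^p$ has $N$ pieces and $D\ge d$, there is $G\in\R^{(D-1)\times p}$ such that $\|z\|\le\|Gz\|\le A_+\|z\|$ for all $z=\Psi(x)-\Psi(x')$.
\end{lemma}

\begin{proof}
Let $h=D-1$, $\epsilon=1/A_+$ and $L=3\sqrt{h+\log(2N)}$. Let $G_0$ be an $h\times p$ standard Gaussian matrix. Each of the $N^2$ pairs of pieces gives a subspace $W$ of dimension at most $d$, as in Lemma~\ref{lem:cover}. Since $d\le4h/3$, we have $\sqrt h+\sqrt d+2\sqrt{\log(2N)}\le L$. By Lemma~\ref{lem:gauss}, with probability at least $3/4$, the restriction of $G_0$ to every such $W$ has norm at most $L$.

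For each pair of pieces, choose one normalized difference from each nonempty set of the cover in Lemma~\ref{lem:cover}. We have $2L\sqrt{e/h}\le\omega$. So the probability that some chosen vector has $\|G_0z\|\le2L\epsilon$ is at most
\[
N^2(4d)^d\epsilon^{2-d}(\omega\epsilon)^h=1/2 .
\]
Fix $G_0$ for which neither failure occurs. Every normalized difference is within $\epsilon$ of a chosen vector in the same subspace, and hence satisfies $L\epsilon\le\|G_0z\|\le L$. Take $G=G_0/(L\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u=w^\top\Phi$, $z_t=\Phi(x_{t,i_t})-\Phi(x_{t,j_t})$ and $\epsilon_t=o_t-g(w^\top z_t)$. Define $\Lambda_t$ as in Lemma~\ref{lem:sn}. Let $w_t$ minimize the convex function
\[
w'\mapsto\sum_{s<t}\int_0^{w'^\top z_s}(g(a)-o_s)\,da
\]
over the unit ball. The optimality condition gives $\sum_{s<t}(g(w_t^\top z_s)-o_s)\,z_s^\top(w_t-w)\le0$. Therefore
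\[
\beta_g\sum_{s<t}\big(z_s^\top(w_t-w)\big)^2\le(w_t-w)^\top\sum_{s<t}\epsilon_sz_s .
\]
Since $4\|w_t-w\|^2\le16$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:sn} show that, with probability at least $1-1/T$, for all $t\le T$,
\begin{equation}\label{eq:conf}
\|w_t-w\|_{\Lambda_t}\le\beta:=4+\sqrt{p\log(1+T)}/\beta_g .
\end{equation}

The map $\Lambda_t^{-1/2}\Phi$ has $N$ pieces. Let $G_t$ be given by Lemma~\ref{lem:embed} for this map. (The admissible pairs $(\Lambda_t,G_t)$ form a closed set, so the choice can be made measurably.) Set
\[
\hu_t=w_t^\top\Phi,\qquad\psi_t=2\beta\,G_t\Lambda_t^{-1/2}\Phi .
\]
Whether \eqref{eq:conf} holds at time $t$ is determined by the history. When it does, \eqref{eq:bonus} gives the hypothesis of Lemma~\ref{lem:select} with $\varepsilon=0$. Also $b_{i_tj_t}\le2\beta A_+\|z_t\|_{\Lambda_t^{-1}}+2/T$. Summing over $t$ and using Lemma~\ref{lem:sn},
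\[
\E R_T^a\le16\Gamma\Big(2\beta A_+\sqrt{2Tp\log(1+T)}+2\Big)+3 .
\]
This is the stated bound. If $D>p$, take $G_t$ to be an isometry.
\end{proof}

\subsection{Lipschitz Utilities}

We use a quantitative form of the classical general-position argument for embeddings.

\begin{lemma}\label{lem:lipembed}
Let $\rho$ be a pseudometric on $\X$ with $\rho(x,x')\le2\|x-x'\|$, and let $0<\varepsilon\le1$. There is $\psi:\X\to\R^{d-1}$ such that, for all $x,x'$,
\[
\rho(x,x')-\varepsilon\le\|\psi(x)-\psi(x')\|\le C_d\,\varepsilon^{-d^2}\rho(x,x').
\]
\end{lemma}

\begin{proof}
Take an $\varepsilon/8$-net $x_1,\dots,x_m$ of $\X$ with $m\le C_d\varepsilon^{1-n}$, and put $\Psi(x)=(\rho(x,x_l))_{l\le m}$. Then $\|\Psi(x)-\Psi(x')\|\le\sqrt m\,\rho(x,x')$. Let
\[
\Omega=\{\Psi(x)-\Psi(x'):\ \rho(x,x')\ge\varepsilon\}.
\]
The coordinate of a net point nearest to $x$ shows that every element of $\Omega$ has norm at least $\varepsilon/2$. Since $\Psi$ is $2\sqrt m$-Lipschitz on a sphere of dimension $n-1$, for $0<\zeta\le1$ the set $\Omega$ contains a $\zeta$-net of size at most $C_d(\sqrt m/\zeta)^{d-2}$.

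Let $G$ be a $(d-1)\times m$ standard Gaussian matrix and $L=2\sqrt{dm}$. Markov's inequality for the squared Frobenius norm gives $\|G\|\le L$ with probability at least $3/4$. By Lemma~\ref{lem:gauss}, the probability that some point of the $\zeta$-net has $\|Gz\|\le2L\zeta$ is at most
\[
C_d(\sqrt m/\zeta)^{d-2}(4L\zeta/\varepsilon)^{d-1}\le C_d'\,m^{d-3/2}\varepsilon^{1-d}\zeta ,
\]
where $C_d'\ge1$. Choose $\zeta$ to make the right side $1/2$. Then some $G$ with $\|G\|\le L$ satisfies $\|Gz\|\ge L\zeta$ on all of $\Omega$.

Put $\psi=4G\Psi/(L\zeta)$. If $\rho(x,x')\ge\varepsilon$, then $\|\psi(x)-\psi(x')\|\ge4\ge\rho(x,x')$. Otherwise the lower bound is trivial. The upper bound holds with the factor $4\sqrt m/\zeta=8C_d'(m/\varepsilon)^{d-1}\le C_d\varepsilon^{-d^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $\sigma=T^{-1/(d+1)}$ and $\varepsilon=\sigma^{1/(d^2+1)}$. Partition $\X$ into $P\le C_d\sigma^{1-n}$ cells of diameter at most $\sigma$. Call an ordered pair of cells \emph{complete} once it has received $n_0=\lceil\sigma^{-2}\log(2P^2T)\rceil$ duels, and let $\bar o$ be the mean outcome of these first $n_0$ duels.

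Let $\mathcal F_t$ be the set of $f\in\ULip$ such that
\[
|g(f(x)-f(x'))-\bar o|\le(1+2\alpha_g)\sigma
\]
for all $(x,x')$ in every pair of cells that is complete before round $t$. Within a pair of cells, $g(u(x)-u(x'))$ varies by at most $2\alpha_g\sigma$. By the Azuma--Hoeffding inequality and a union bound, $u\in\mathcal F_t$ for all $t$ with probability at least $1-1/T$. If $\mathcal F_t$ is empty, replace it with $\{0\}$.

Choose $\hu_t\in\mathcal F_t$ and define the pseudometric
\[
\rho_t(x,x')=\sup_{f\in\mathcal F_t}\big|(f-\hu_t)(x)-(f-\hu_t)(x')\big|\le2\|x-x'\| .
\]
Let $\psi_t$ be twice the map that Lemma~\ref{lem:lipembed} gives for $\rho_t$, padded with zeros if $D>d$. When $u\in\mathcal F_t$, \eqref{eq:bonus} shows that the hypothesis of Lemma~\ref{lem:select} holds.

On complete pairs of cells, $\rho_t\le2(1+2\alpha_g)\sigma/\beta_g$. At most $P^2n_0\le C_d\sigma^{-d}\log(2T)$ duels fall in incomplete pairs, and $\sigma^{-d}=\sigma T$. Hence
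\[
\sum_t\rho_t(x_{t,i_t},x_{t,j_t})\le C_d\,\sigma T\log(2T).
\]
Lemmas~\ref{lem:select} and~\ref{lem:lipembed}, together with \eqref{eq:bonus}, now give
\[
\E R_T^a\le C_d\,T\big(\varepsilon^{-d^2}\sigma+\varepsilon\big)\log^{3/2}(KT)=2C_d\,\varepsilon T\log^{3/2}(KT).
\]
Finally $\varepsilon\le T^{-1/(2d^3)}$, because $(d+1)(d^2+1)\le2d^3$ for $d\ge4$.
\end{proof}

\end{document}
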